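# Global Optimality of the Continuous Liu–Lu Despeckling Algorithm under Strong Regularization and a Sharp Contrast Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Liu–Lu model for multiplicative noise is nonconvex. Its convergence proof needs the constraint $u\le 2f$, which the true image violates at a fixed fraction of the pixels. We remove this constraint for the continuous isotropic total variation on an $n\times n$ torus, with bilinearly interpolated Gamma samples and any fixed number of looks $K\ge1$. We assume that the parameters satisfy $\alpha_1\ge C\log^8n$ and $C\alpha_1\log^8n\le\alpha_2\le cn$. We also assume that the true image is bounded away from zero, and that no detail smaller than $C\alpha_2$ is more than $\rho$ times darker than its surroundings, where $\rho<2$. Then, with high probability, the algorithm has exactly one fixed point. It is the global minimizer, and the iterates converge to it linearly from every initial guess. The constant 2 is sharp. If in addition $\alpha_2$ is at most a small power of $n$, the Aubert–Aujol model has exponentially many local minimizers for the same data. The main tool is a maximum principle for total variation denoising in which the data need only be ordered on average along line segments.

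**AMS subject classifications:** 68U10, 65K10, 49Q20, 90C26

**Key words:** Multiplicative noise, nonconvex variational model, alternating minimization, global minimizer, maximum principle.

## 1. Introduction

Variational methods restore an image $u$ from an observation $f$ by minimizing the sum of a fidelity term and a regularizer. For additive noise the standard example is the Rudin–Osher–Fatemi (ROF) model [16], which combines a quadratic fidelity with the total variation (TV). This model is strictly convex, so the restored image does not depend on the initial guess.

In radar and ultrasound imaging the observation is $f=u^*\eta$. Here $u^*$ is the true image, and $\eta$ is Gamma distributed with mean one and shape $K$. The maximum a posteriori principle leads to the Aubert–Aujol (AA) model [2],

$$
F(u)=\int\Big(\log u+\frac fu\Big)dx+\alpha_2\int|Du|. \tag{1.1}
$$

Its fidelity is convex only where $u\le2f$, and the uniqueness result of [2] is confined to that range. The true image violates this inequality wherever $\eta<1/2$. This happens at about 39% of the pixels for $K=1$ and 11% for $K=5$.

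Many later models restore convexity by changing the problem. They use a logarithmic transformation [9, 17], the I-divergence [18], or an extra penalty [6]. Lifting methods [10, 15] minimize nonconvex TV models globally, at the cost of one more dimension. Liu and Lu [11] keep both the likelihood and the TV in the image domain. They couple the two by a quadratic term of weight $\alpha_1$ and minimize alternately. In their experiments the result hardly depends on the initial guess, while the result of the AA model does. Their convergence proof, however, imposes $u\le2f$, and their main experiments drop it. General nonconvex theory gives convergence to a critical point [1], as does recent work on Gamma noise [19], but it does not say which one. Convergence up to statistical error is known for sparse regression [12] and for speckle observed through sensing matrices [21]. The closest result in spirit is that of Mei, Bai and Montanari [14]. They prove uniqueness of stationary points in parametric and sparse problems, where the Hessian is an average over many samples. In denoising there is only one sample per pixel, and the Hessian of the fidelity stays indefinite.

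In this paper we show that the TV term supplies the missing averaging. We use the continuous isotropic TV and interpolated samples of an $n\times n$ image. We assume that $\alpha_1$ and $\alpha_2/\alpha_1$ are at least $C\log^8n$, that $\alpha_2\le cn$, and that the true image is bounded away from zero. The results are the following.

- Suppose that every point $x$ lies in a disc of radius $C\alpha_2$ on which $u^*\le\rho u^*(x)$, with $\rho<2$. Then, with high probability, the Liu–Lu algorithm converges linearly to the exact global minimizer from every initial guess (Theorem 4.1). The factor 2 thus restricts only the noise-free image.
- Under the same assumptions, and if $\alpha_2^{4K}\le cn^2/\log n$, the AA model has at least $\exp(cn^2\alpha_2^{-4K})$ local minimizers in $L^\infty$, with high probability (Theorem 5.1).
- The first result fails for every $\rho>2$ (Theorem 5.2).

These statements are asymptotic, and the exponent 8 is not optimized. They do not cover the fixed parameter values of the experiments in [11]. Nor do they cover the forward-difference TV with one unknown per sample, for which the coarea formula fails. Remark 4.1 treats finer grids.

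The proofs rest on a maximum principle along segments for the ROF model (Theorem 3.1). It yields a uniqueness theorem for strongly regularized models whose smooth fidelity is convex only on average along segments (Theorem 3.2). The comparison of nearby level sets goes back to the regularity theory of Caselles, Chambolle and Novaga [3]. The replacement of level sets by a stretched graph is borrowed from Evans and Spruck [7]. Pointwise results of a different kind, for convex TV denoising on graphs, are given in [5, 20].

The paper is arranged as follows. Section 2 describes the model and the algorithm. Section 3 proves the maximum principle, and Section 4 proves convergence. Section 5 contains the comparison with the AA model and the sharpness result.

## 2. The variational model and the alternating algorithm

Let $\mathbb T=\mathbb R^2/n\mathbb Z^2$, so that pixels have unit size. Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R^2$. We write

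$$
J(u)=\int_{\mathbb T}|Du|,\qquad P(A)=J(1_A),\qquad \|g\|_{\rm Lip}=\|g\|_\infty+\operatorname{Lip}g .
$$

A *segment* $I$ is a straight segment in $\mathbb R^2$ of any length $|I|$, and $\int_I$ is taken with respect to arc length.

The true pixel values are $u_i^*\in[m,1]$ for $i\in(\mathbb Z/n\mathbb Z)^2$, where $m>0$. The variables $\eta_i$ are independent and Gamma distributed with mean one and shape $K\ge1$. The functions $u^*$ and $f$ are the bilinear interpolants of $u_i^*$ and $u_i^*\eta_i$. Put

$$
\phi(x,t)=\log t+\frac{f(x)}t,\qquad \phi_t=\frac{t-f}{t^2},\qquad \phi_{tt}=\frac{2f-t}{t^3}.
$$

Let $\Omega=\{u\in BV(\mathbb T):0\le u\le1\}$. We consider (1.1) on $\Omega$, together with the Liu–Lu model

$$
\min_{z,\ u\in\Omega}E(z,u)=\int\big(z+fe^{-z}\big)+\alpha_1\int(u-e^z)^2+\alpha_2J(u), \tag{2.1}
$$

where $z$ ranges over measurable functions. Throughout, $\tau=1/(2\alpha_1)$ and $\mu=\tau\alpha_2$. Define

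$$
R(x,t)\in\operatorname*{argmin}_{q>0}\Big\{\phi(x,q)+\frac{(q-t)^2}{2\tau}\Big\},\qquad
Sg=\operatorname*{argmin}_u\Big\{\frac12\|u-g\|_2^2+\mu J(u)\Big\}. \tag{2.2}
$$

If the first minimizer is not unique, any measurable choice is allowed at each step.

We use two standard properties of the ROF operator $S$. They follow from the inequality $J(u\wedge v)+J(u\vee v)\le J(u)+J(v)$ and the coarea formula; see [4].

**(S1)** $S$ preserves order and commutes with translations and with addition of constants. Hence it is nonexpansive in $L^\infty$, and $\operatorname{Lip}Sg\le\operatorname{Lip}g$.

**(S2)** Under a constraint $t_-\le u\le t_+$ with constant bounds, the minimizer is the truncation of $Sg$ to $[t_-,t_+]$.

Alternating minimization of (2.1) therefore takes the following form.

**Algorithm 2.1** ([11])

1. Choose a bounded measurable $u^0\ge0$.
2. For $k=1,2,\dots$, compute $e^{z^k}=R(\cdot,u^{k-1})$ and $u^k=1\wedge S(e^{z^k})$.

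A *fixed point* is a function reproduced by one step, for some choice of $R$.

**Definition 2.1** (Admissible image). *The image $u^*$ is $(\rho,r)$-admissible if every point $x$ lies in a closed disc of radius $r$ on which $u^*\le\rho\,u^*(x)$.*

Samples of a fixed positive continuous periodic function are admissible for any $\rho>1$, once $n$ is large and $r/n$ is small. The disc need not be centred at $x$. It therefore suffices that $W/\rho\le u^*\le W$, where the sublevel sets of $W$ are unions of discs of radius $r$. This allows resolved smooth edges and isolated bright targets of high contrast, together with arbitrary texture of contrast $\rho$. It excludes small spots, thin lines and corners that are more than $\rho$ times darker than their surroundings.

Our condition on the parameters, with $n\ge2$ and a large constant $C_*$, is

$$
\alpha_1\ge C_*\log^8n,\qquad C_*\alpha_1\log^8n\le\alpha_2\le\frac n{4C_*}. \tag{2.3}
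$$

## 3. A maximum principle along segments

This section is deterministic, and its constants $C,c$ are absolute. We begin with a definition and a known regularity result.

**Definition 3.1** (Negligible function). *A continuous function $a(x,t)$ is $b$-negligible if, for every $t$ and every segment $I$,*

$$
\|a(\cdot,t)\|_{\rm Lip}\le b\qquad\text{and}\qquad\int_Ia(\cdot,t)\le b .
$$

The second bound is one-sided and does not grow with $|I|$.

**Proposition 3.1** ([13]). *Let $V\subset\mathbb R^3$ be open with $C^2$ boundary. Suppose that $P(V;O)\le P(V';O)+\Lambda|V\triangle V'|$ whenever $V\triangle V'\Subset O$ and $O$ is bounded and open. Let $X_0\in\partial V$ have outer normal $\nu$, and let $\Lambda r\le c$. Then, in the cylinder*

$$
\{X_0+\zeta+s\nu:\ \zeta\perp\nu,\ |\zeta|\le r,\ |s|<r\},
$$

*the set $V$ is the subgraph $\{s<y(\zeta)\}$ of a $C^2$ function with $y(0)=0$ and $|\nabla y|\le C(\Lambda r)^{1/3}$.*

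This is the uniform form of the regularity theorem for almost minimal boundaries [13, Chapters 21, 26 and 28]. Indeed, after scaling to $\Lambda=1$, every blow-up sequence subconverges to an entire perimeter minimizer in $\mathbb R^3$, which is a half-space. The excess is thus small at a universal radius, and the small-excess theorem gives a uniform $C^{1,1/3}$ bound.

**Theorem 3.1.** *Let $\|g_1\|_{\rm Lip},\|g_2\|_{\rm Lip}\le L$, let $a$ be $b$-negligible, and let $h\in\mathbb R$. Suppose that for $j=1$ or for $j=2$,*

$$
g_1(x)-g_2(x)\le h+a\big(x,Sg_j(x)\big)\qquad\text{for all }x .
$$

*Then $Sg_1-Sg_2\le h+Cb\,(L/\mu)^{1/7}$.*

*Proof.* Let $\delta=\max(Sg_1-Sg_2)-h$. By (S1), $\delta\le b$. We may therefore assume that $\delta>0$ and that $\Lambda=2L/\mu$ is small. Put $r=\Lambda^{-1/7}$. We must show that $\delta\le Cb/r$.

*Step 1: two touching surfaces.* For $\epsilon>0$ let $u_i$ minimize

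$$
\frac12\|u-g_i\|_2^2+\mu\int\sqrt{\epsilon^2+|Du|^2}.
$$

Property (S1) holds for this problem too, so $\|u_i\|_{\rm Lip}\le L$. By elliptic regularity, $u_i$ is a $C^2$ solution of

$$
\mu\operatorname{div}\frac{\nabla u_i}{\sqrt{\epsilon^2+|\nabla u_i|^2}}=u_i-g_i .
$$

As $\epsilon\to0$, strong convexity gives $u_i\to Sg_i$ in $L^2$, and hence uniformly. Below, $o(1)$ refers to this limit with all other quantities fixed.

Let $x_0$ maximize $u_1-u_2$, and set

$$
V_i=\{(x,s)\in\mathbb R^3:\ \epsilon s<u_i(x)-u_i(x_0)\}.
$$

Then $V_1\subset V_2$, and the boundaries touch at $X_0=(x_0,0)$ with a common normal $\nu$. Extend the unit normal of $\partial V_i$ vertically. Its divergence is $(g_i-u_i)/\mu$, which is bounded by $\Lambda$ in absolute value. By the divergence theorem, Proposition 3.1 applies to $V_i$.

Over the disc $D_r\subset\nu^\perp$ the two boundaries are thus graphs of functions $y_1\le y_2$. Since $\Lambda r=r^{-6}$,

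$$
y_i(0)=0,\qquad|\nabla y_i|\le Cr^{-2},\qquad|y_i|\le Cr^{-1}. \tag{3.1}
$$

*Step 2: an inequality for the gap.* Let $x_i(\zeta)$ and $x(\zeta)$ be the horizontal projections of $X_0+\zeta+y_i(\zeta)\nu$ and $X_0+\zeta$. Mean curvature is invariant under rotations, so

$$
\mu\operatorname{div}\frac{\nabla y_i}{\sqrt{1+|\nabla y_i|^2}}=(u_i-g_i)\big(x_i(\zeta)\big). \tag{3.2}
$$

The vertical coordinate on each graph is at most $2r$ in absolute value. Hence $|u_i(x_i(\zeta))-u_i(x_0)|\le2\epsilon r$. With $t=u_j(x_0)$ we get, uniformly in $\zeta$,

$$
u_2(x_2)-u_1(x_1)=-h-\delta+o(1),\qquad Sg_j(x_j)=t+o(1).
$$

Put $d=y_2-y_1\ge0$ and $a_0(\zeta)=a(x(\zeta),t)$. Since $|x_1-x_2|\le d$, the hypothesis and (3.1) give

$$
g_1(x_1)-g_2(x_2)\le Ld+(g_1-g_2)(x_j)\le Ld+h+a_0+Cb/r+o(1).
$$

Subtract the two equations (3.2). For small $\epsilon$ and a suitable constant $C_1$,

$$
-\operatorname{div}\big(\mathbf A\nabla(\mu d)\big)+\Lambda\mu d\ \ge\ \psi:=\delta-a_0-C_1b/r\qquad\text{in }D_r. \tag{3.3}
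$$

Here $\mathbf A$ is the mean of the Hessian of $\sqrt{1+|\cdot|^2}$ between $\nabla y_1$ and $\nabla y_2$. Thus $|\mathbf A-\mathrm{Id}|\le Cr^{-4}$. Also $|\psi|\le Cb$.

*Step 3: averaging.* Let $v$ and $v_0$ vanish on $\partial D_r$ and solve

$$
-\operatorname{div}(\mathbf A\nabla v)+\Lambda v=\psi,\qquad-\Delta v_0=\psi .
$$

By (3.3) and the weak maximum principle, $v\le\mu d$. In particular $v(0)\le0$. The Green function of the disc gives $|v_0|\le Cbr^2$ and $|\nabla v_0|\le Cbr$.

The difference $v-v_0$ solves the equation of $v$ with right-hand side $\operatorname{div}((\mathbf A-\mathrm{Id})\nabla v_0)-\Lambda v_0$. The global $L^\infty$ estimate [8, Theorem 8.16], rescaled from the unit disc, gives

$$
\|v-v_0\|_\infty\le Cr\|(\mathbf A-\mathrm{Id})\nabla v_0\|_\infty+Cr^2\Lambda\|v_0\|_\infty\le Cb .
$$

Hence $v_0(0)\le Cb$.

The plane $\nu^\perp$ contains a horizontal direction. The chords of $D_s$ in that direction project isometrically onto segments of $\mathbb R^2$. Therefore $\int_{D_s}a_0\le2sb$, and

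$$
v_0(0)=\frac1{2\pi}\int_0^r\frac{ds}s\int_{D_s}\psi\ \ge\ \frac{r^2}4\Big(\delta-\frac{C_1b}r\Big)-\frac{br}\pi .
$$

The two bounds on $v_0(0)$ give $\delta\le Cb/r$. $\square$

We now apply this to a general fidelity whose derivative in $t$ is $G$. Fix $0\le t_-<t_+\le1$, write $[\,\cdot\,]$ for truncation to $[t_-,t_+]$, and put

$$
T_Gu=\big[S\big(u-\tau G(\cdot,u)\big)\big]
$$

for measurable $u$ with values in $[t_-,t_+]$.

**Theorem 3.2.** *Let $0<\gamma\le1\le M$. Let $G$ be $C^1$ in $t\in[t_-,t_+]$, with $\|G(\cdot,t)\|_{\rm Lip}\le M$ and $|G_t|\le M$. Suppose that*

$$
G_t(x,t)\ge\gamma-a(x,t),
$$

*where $a$ is $M$-negligible and $M$-Lipschitz in $t$. Assume $\tau\le\gamma/(8M^2)$ and $\mu\ge C(M/\gamma)^8$. Put $\theta=1-\gamma\tau/2$ and $L=2M/\gamma$.*

*Then $T_G$ has exactly one fixed point $u_G$. It is $L$-Lipschitz, and $\|T_G^ku-u_G\|_\infty\le\theta^k$ for every $u$. If $u$ is $L$-Lipschitz and $\|T_Gu-u\|_\infty\le\gamma/(8M)$, then*

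$$
\|u-u_G\|_\infty\le\frac2{\gamma\tau}\|T_Gu-u\|_\infty. \tag{3.4}
$$

*Proof.* Write $T=T_G$ and $\delta_0=\gamma/(8M)$. The map $t\mapsto t-\tau G(x,t)$ is increasing, so $T$ preserves order. Let $\mathcal C$ be the set of $L$-Lipschitz functions $u$ with $\|Tu-u\|_\infty\le\delta_0$. It contains the constants in $[t_-,t_+]$, because $\tau M\le\delta_0$. We prove two claims.

(1) If $u\in\mathcal C$, $v$ is $L$-Lipschitz and $\delta=\|u-v\|_\infty\le\delta_0$, then $\|Tu-Tv\|_\infty\le\theta\delta$.

(2) $T$ maps $\mathcal C$ into itself.

For claim (1), let $g_u=u-\tau G(\cdot,u)$ and define $g_v$ likewise. Both have norm $\|\cdot\|_{\rm Lip}$ at most $4L$. Every $t$ between $u(x)$ and $v(x)$ is within $2\delta_0$ of $Tu(x)$. For such $t$,

$$
0\le1-\tau G_t(x,t)\le1-\tfrac34\gamma\tau+\tau a(x,Tu(x)).
$$

Hence

$$
|g_u-g_v|\le\delta\big(1-\tfrac34\gamma\tau\big)+\delta\tau\,a\big(x,[Sg_u]\big).
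$$

Apply Theorem 3.1 to the pairs $(g_u,g_v)$ and $(g_v,g_u)$ with $b=\delta\tau M$. The error term $C\delta\tau M(4L/\mu)^{1/7}$ is at most $\delta\gamma\tau/4$. This proves (1).

For claim (2), let $u\in\mathcal C$ and $u_h=u(\cdot+h)$, with $L|h|\le\delta_0$. By (S1), the translate $(Tu)(\cdot+h)$ differs from $Tu_h$ by at most $\tau M|h|$. Claim (1) gives

$$
\|(Tu)(\cdot+h)-Tu\|_\infty\le(\tau M+\theta L)|h|=L|h|.
$$

So $Tu$ is $L$-Lipschitz. Claim (1) with $v=Tu$ now gives $\|T^2u-Tu\|_\infty\le\theta\|Tu-u\|_\infty$, which proves (2).

It follows that the orbit of each $u\in\mathcal C$ converges to an $L$-Lipschitz fixed point, within the distance stated in (3.4). Divide $[t_-,t_+]$ into intervals of length at most $\delta_0$, and apply (1) repeatedly to the orbits of neighbouring endpoints. This gives $\|T^kt_+-T^kt_-\|_\infty\le\theta^k$. Every $T^ku$ lies between $T^kt_-$ and $T^kt_+$, and so does every fixed point. The theorem follows. $\square$

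## 4. Convergence of the iterative algorithm

We first work under deterministic assumptions, which compare $f$ with an envelope $w$. Let $m\in(0,1]$, $\sigma\in(1/2,1)$, $B\ge10$ and $\kappa\ge0$.

**(A1)** $f\ge e^{-B}$ and $\|f\|_{\rm Lip}\le B$.

**(A2)** $m\le w\le2$, $\operatorname{Lip}w\le4$, and $J(v\wedge w)\le J(v)+\kappa\int(v-w)_+$ for all $v\in BV(\mathbb T)$.

**(A3)** For every segment $I$, we have $\int_I(f-w)/w^2\le B$ and $\int_I(\sigma-f/w)\le B$.

**(A4)** The numbers $\tau B^8$, $B^8/\mu$ and $\alpha_2\kappa$ are sufficiently small in terms of $m$ and $\sigma$.

Condition (A3) is an averaged form of $f\le w<2f$. Up to and including Proposition 4.1 we assume (A1)–(A4), and constants depend only on $m$ and $\sigma$. Put

$$
\xi=f/w,\qquad m_0=m/24,\qquad\beta=\sigma+\tfrac12\in(1,2\sigma).
$$

The functions $\sigma-\xi$ and $(f-w)/w^2$ are $CB$-negligible.

Every value $q=R(x,t)$ satisfies the cubic equation of [11], which we write as

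$$
q-t=\tau\,\frac{f-q}{q^2}. \tag{4.1}
$$

In particular $q$ lies between $t$ and $f$. Adding the two minimality inequalities shows that $R(x,t)\le R(x,t')$ for $t<t'$, whatever choices are made.

**Lemma 4.1.** *The value $R(x,t)$ is unique for $t=0$ and for $t\ge3\sqrt{\tau B}$. In the second case $R(x,t)\ge t/2$. For $m_0\le t\le4/m$, the function $G=(t-R)/\tau$ satisfies*

$$
|G-\phi_t|+|G_t-\phi_{tt}|\le C\tau B^2,\qquad\|G(\cdot,t)\|_{\rm Lip}\le CB. \tag{4.2}
$$

*Proof.* For $t=0$, equation (4.1) reads $q^3+\tau q=\tau f$ and has one positive root.

Let $t\ge3\sqrt{\tau B}$ and suppose that $q<t/2$. Then $f<q$, and minimality gives

$$
\frac{t^2}{8\tau}<\phi(x,t)-\phi(x,q)\le\log\frac tf\le\log t+B\le B\max(1,t^2).
$$

This is impossible, since $t^2\ge9\tau B$ and $8\tau B<1$. On $q\ge t/2$ we have $\tau\phi_{tt}(x,q)\ge-4\tau/t^2>-1$. The function minimized in (2.2) is strictly convex there, so its minimizer is unique.

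For $t\ge m_0$, equation (4.1) gives $|q-t|\le C\tau B$ and $G=\phi_t(x,q)$. Implicit differentiation gives

$$
G_t=\frac{\phi_{tt}(x,q)}{1+\tau\phi_{tt}(x,q)},\qquad\frac{\partial G}{\partial f}=-\frac{q^{-2}}{1+\tau\phi_{tt}(x,q)} .
$$

The first three $t$-derivatives of $\phi$ are $O(B)$ on $[m_0/2,\infty)$, and (4.2) follows. $\square$

Next we show that every orbit enters a fixed band.

**Lemma 4.2.** *There is $k_0\le C/\tau$ such that $m_0\le u^k\le\beta w$ for all $k\ge k_0$ and every initial guess.*

*Proof.* *Lower bound.* For $0\le s\le1$, apply Theorem 3.1 to $g_1=s\sigma$ and $g_2=s\xi$. The error is at most $Cs(B^8/\mu)^{1/7}\le s(\sigma-1/2)$. Since $f\ge m\xi$, we obtain

$$
S(t+sf/m)\ge t+s/2\qquad(t\in\mathbb R,\ 0\le s\le1). \tag{4.3}
$$

Let $s_1=\frac12(\tau/B^2)^{1/3}$. Then $(s_1f)^3+\tau s_1f\le\tau f$, so $R(x,u^0)\ge R(x,0)\ge s_1f$. By (4.3), $u^1\ge t_0:=ms_1/2$. Since $\tau B^7$ is small, $t_0^2\ge9\tau B/m$.

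For $t_0\le t\le m_0$ we claim that

$$
q=R(x,t)\ge t-\frac{2\tau}t+\frac{6\tau}t\,\frac fm .
$$

If $q\ge2t$, this holds because $6\tau B/m\le t^2$. Otherwise $t/2\le q\le2t$. Then (4.1) gives $q\ge t-2\tau/t+\tau f/(4t^2)$, and the claim follows from $1/(4t)\ge6/m$.

By (4.3), the inequality $u^k\ge t$ therefore implies $u^{k+1}\ge t+\tau/t\ge t+\tau$. The lower bound is reached after at most $C/\tau$ steps and then persists.

*Upper bound.* Let $\beta\le\lambda\le2/m$. The inequality in (A2) also holds with $W=\lambda w+\mu\kappa$ in place of $w$. Let $v=S(\lambda w)$ and $\varphi=(v-W)_+$. Replacing $v$ by $v\wedge W$ changes the ROF energy by at most

$$
\mu\kappa\int\varphi-\int\big(\mu\kappa\varphi+\tfrac12\varphi^2\big).
$$

Hence $\varphi=0$, that is, $S(\lambda w)\le\lambda w+\tau\alpha_2\kappa$. By (4.2),

$$
R(x,\lambda w)\le\lambda w+\frac\tau{\lambda^2}\,\frac{f-w}{w^2}-\tau\frac{\lambda-1}{\lambda^2w}+C\tau^2B^2 .
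$$

The second term is $C\tau B$-negligible, and $(\lambda-1)/(\lambda^2w)\ge c$. Theorem 3.1 and (S1) give

$$
S\big(R(\cdot,\lambda w)\big)\le\lambda w+\tau\Big(\alpha_2\kappa+C(B^8/\mu)^{1/7}+C\tau B^2-c\Big)\le(\lambda-c'\tau)w .
$$

Thus $u^k\le\lambda w$ implies $u^{k+1}\le(\lambda-c'\tau)w$. Since $u^1\le1\le(2/m)w$, the upper bound follows. $\square$

The AA model needs a different lower bound, because only its global minimizers stay away from zero.

**Lemma 4.3.** *Let $u\in\Omega$ with $F(u)<\infty$, and let $A_s=\{u<s\}$. Then*

$$
F(u)-F(u\vee m_0)\ge\int_{m_0/2}^{m_0}\Big(\frac{\alpha_2}2P(A_s)+|A_s|\Big)ds. \tag{4.4}
$$

*Proof.* A set $A$ of finite perimeter meets almost every horizontal circle of $\mathbb T$ in finitely many arcs, or contains it. The integral of the number of arcs is at most $P(A)$. By (A3), the integral of $\sigma-\xi$ over an arc is at most $B$. Over a whole circle it is at most zero, since a segment may wind around the circle arbitrarily often. Hence $\int_A(\sigma-\xi)\le BP(A)$, and

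$$
\int_Af\ge\frac m2|A|-BP(A).
$$

Let $s_0=m/(16B)\le m_0/4$. By (A4), $B/s_0^2\le\alpha_2/2$. The coarea formula gives

$$
\begin{aligned}
F(u\vee s_0)-F(u\vee m_0)&=\int_{s_0}^{m_0}\Big(\alpha_2P(A_s)+\int_{A_s}\frac{f-s}{s^2}\Big)ds\\
&\ge\int_{s_0}^{m_0}\Big(\frac{\alpha_2}2P(A_s)+\frac m{4s^2}|A_s|\Big)ds .
\end{aligned}
$$

The levels $s\in[s_0,2s_0]$ contribute at least $2B|A_{s_0}|$. The levels $s\ge m_0/2$ contribute at least the right-hand side of (4.4).

It remains to check that $F(u)-F(u\vee s_0)\ge-B|A_{s_0}|$. Truncation does not increase $J$. Where $u<s_0\le f$, we have $\phi(x,u)\ge\phi(x,s_0)$. Where $f<s_0$, we have $\phi(x,u)\ge1+\log f\ge1-B$ and $\phi(x,s_0)\le1$. $\square$

These lemmas and Theorem 3.2 give the deterministic convergence result.

**Proposition 4.1.** *Under (A1)–(A4), $E$ has exactly one global minimizer $(\hat z,\hat u)$, and $\hat u$ is the only fixed point of Algorithm 2.1. The functional $F$ has exactly one global minimizer $u_{AA}$ in $\Omega$. Both $\hat u$ and $u_{AA}$ are $CB$-Lipschitz and lie between $m_0$ and $\beta w$. For every initial guess and every $k\ge1$,*

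$$
\|u^k-\hat u\|_\infty\le Ce^{-c\tau k},\qquad\|\hat u-u_{AA}\|_\infty\le C\tau B^2 .
$$

*Proof.* We modify the fidelity above the band. On $[t_-,t_+]=[m_0,1]$ put

$$
H(x,t)=2\xi(x)\int_{m_0}^t\Big(\frac s\beta-w(x)\Big)_+\frac{ds}{s^3}.
$$

This function vanishes for $t\le\beta w(x)$. With $\gamma=\sigma/\beta-1/2>0$,

$$
\phi_{tt}+H_t=\frac{2\xi\max(w,t/\beta)-t}{t^3}\ge\frac{2\xi/\beta-1}{t^2}\ge2\gamma-\frac{2(\sigma-\xi)}{\beta t^2}.
$$

The last fraction is $CB$-negligible and $CB$-Lipschitz in $t$. By (4.2) and (A4), Theorem 3.2 applies to both $G+H$ and $\phi_t+H$, with this $\gamma$ and a common $M=CB$.

Let $\hat u$ be the fixed point of $T_{G+H}$. By Lemma 4.2, $u^{k+1}=T_{G+H}u^k$ for $k\ge k_0$. Hence $\|u^k-\hat u\|_\infty\le\theta^{k-k_0}$. This bound is trivial for $1\le k<k_0$, and $\theta^{-k_0}\le C$. The rate follows.

The limit $\hat u$ lies in the band, where one step of the algorithm is continuous in $L^\infty$. So $\hat u$ is a fixed point of the algorithm. It is the only one, because every orbit converges to it.

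Minimizing $E$ in $z$ leaves $\alpha_2J(u)$ plus the integral of a continuous function of $(x,u)$. By compactness in $BV$, a global minimizer exists. Every global minimizer is optimal in each variable separately, so it gives a fixed point. It therefore equals $(\log R(\cdot,\hat u),\hat u)$.

By Lemma 4.3, $F$ attains its minimum on $\Omega$, and every minimizer $u$ satisfies $u\ge m_0$. The first-order condition and (S2) give

$$
u=1\wedge S\big(u-\tau\phi_t(\cdot,u)\big).
$$

The map $t\mapsto t-\tau\phi_t$ is increasing for $t\ge m_0$. The upper bound in Lemma 4.2 thus holds, with the same proof, for this map in place of $R$. So $u\le\beta w$, and $u$ is the unique fixed point of $T_{\phi_t+H}$.

Finally, (4.2) gives $\|T_{\phi_t+H}\hat u-\hat u\|_\infty\le C\tau^2B^2$. The last estimate now follows from (3.4). $\square$

It remains to verify the assumptions for random data.

**Lemma 4.4.** *Let $\omega$ be deterministic with $\|\omega\|_{\rm Lip}\le A$, and let $\varepsilon'>0$. There is $C=C(K,m,A,\varepsilon')$ with the following property. For $n\ge C$ and $B=C\log n$, with probability at least $1-n^{-11}$, condition (A1) holds and*

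$$
\Big|\int_I\omega\,(f-u^*)\Big|\le\varepsilon'|I|+B\qquad\text{for every segment }I .
$$

*Proof.* We have $\mathbb P(\eta_i\le s)\le Cs$ and $\mathbb P(\eta_i\ge s)\le Ce^{-s/2}$. A union bound gives (A1) outside an event of probability at most $n^{-12}$.

For $|I|\le n/2$ the integral equals $X=\sum_ic_i(\eta_i-1)$, where $|c_i|\le3A$ and $\sum|c_i|\le A|I|$. Moreover, $\log\mathbb Ee^{s(\eta_i-1)}\le Cs^2$ for $|s|\le1/2$. For a small fixed $s>0$ and every $y>0$ we get

$$
\mathbb P\big(|X|>\varepsilon'|I|/2+y\big)\le2\exp\big(Cs^2|I|-s\varepsilon'|I|/2-sy\big)\le2e^{-sy}.
$$

Up to periods, at most $Cn^{12}$ such segments have endpoints in $n^{-2}\mathbb Z^2$. Take $y=C\log n$ and a union bound over them.

Under (A1), rounding the endpoints of a segment with $|I|\le n/4$ changes the integral by at most $CB/n\le1$. So $|X|\le\varepsilon'|I|/2+C\log n$ for all these segments. A longer segment can be cut into pieces of length between $n/8$ and $n/4$. On each piece $I'$ we have $C\log n\le\varepsilon'|I'|/2$, and summing completes the proof. $\square$

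For $1\le r<n/2-2$, define the vector field $p_r(x)=\chi(|x|)\,x/|x|$ on $\mathbb T$. Here $\chi$ is piecewise linear, with $\chi(0)=0$, $\chi(r)=\chi(r+1)=1$ and $\chi=0$ from $r+2$ on. Then $|p_r|\le1$, and

$$
\operatorname{div}p_r\le
\begin{cases}
2/r,&|x|<r,\\
1/r,&r<|x|<r+1,\\
0,&|x|>r+1.
\end{cases} \tag{4.5}
$$

**Lemma 4.5.** *Let $u^*$ be $(\rho,r)$-admissible with $1\le r<n/2-2$. Then there is a 2-Lipschitz function $W$ with $u^*\le W\le\min(1,\rho u^*)$ that satisfies the inequality for $J$ in (A2) with $\kappa=2/r$.*

*Proof.* For $y\in\mathbb T$ let

$$
W_y(x)=\min\Big\{1,\ \max_{|x'-y|\le r}u^*(x')+2(|x-y|-r)_+\Big\},\qquad W=\inf_yW_y .
$$

Since $u^*$ is 2-Lipschitz, $W_y\ge u^*$. Admissibility gives $W\le\rho u^*$.

The field $p=p_r(\cdot-y)$ satisfies $p\cdot\nabla W_y=|\nabla W_y|$. By (4.5),

$$
J(v\vee W_y)\ge-\int(v\vee W_y)\operatorname{div}p\ge J(W_y)-\kappa\int(v-W_y)_+ .
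$$

Submodularity of $J$ turns this into

$$
J(v\wedge W_y)\le J(v)+\kappa\int\big(v-v\wedge W_y\big).
$$

Apply this successively along a dense sequence of points $y$. The integrals telescope, and lower semicontinuity of $J$ gives the inequality for $W$. $\square$

We can now prove the main theorem.

**Theorem 4.1.** *Fix $K\ge1$, $m\in(0,1]$, $\rho\in[1,2)$ and $\varepsilon>0$. For every sufficiently large $C_*$, depending only on these numbers, the following holds. Assume (2.3), and let $u^*$ be $(\rho,C_*\alpha_2)$-admissible. Then, with probability at least $1-n^{-10}$:*

*(a) The model (2.1) has exactly one global minimizer $(\hat z,\hat u)$, and $\hat u$ is the only fixed point of Algorithm 2.1. For all initial guesses simultaneously and all $k\ge1$,*

$$
\|u^k-\hat u\|_\infty\le C_*\exp\Big(-\frac k{C_*\alpha_1}\Big).
$$

*(b) The AA model has exactly one global minimizer $u_{AA}$ in $\Omega$, and $\|\hat u-u_{AA}\|_\infty\le C_*\alpha_1^{-1}\log^2n$.*

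*(c) We have $\|\hat u-\bar u\|_\infty\le\varepsilon$, where $\bar u$ is the unique minimizer in $\Omega$ of the AA model with the noise-free datum $u^*$.*

*Proof.* Choose $\delta\in(0,1)$ and $\sigma$ with $1/2<\sigma<1/(\rho(1+\delta))$. Let $W$ be given by Lemma 4.5 with $r=C_*\alpha_2$, and put $w=(1+\delta)W$. Then (A2) holds with $\alpha_2\kappa=2/C_*$. Moreover,

$$
\frac{u^*-w}{w^2}\le-\frac\delta4,\qquad\sigma-\frac{u^*}w\le\sigma-\frac1{\rho(1+\delta)}<0. \tag{4.6}
$$

Apply Lemma 4.4 to $\omega=w^{-2}$ and $\omega=w^{-1}$, with $\varepsilon'$ smaller than the two margins in (4.6). This gives (A1) and (A3) with $B=C\log n$, where $C$ does not depend on $C_*$. Condition (A4) follows from (2.3) for large $C_*$. Proposition 4.1 proves (a) and (b).

By (4.6), Proposition 4.1 also applies to the datum $u^*$, with a constant $B$. Hence $\bar u$ is unique, $m_0\le\bar u\le\beta w$, and $\operatorname{Lip}\bar u\le C$.

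Write $\phi_t^*=(t-u^*)/t^2$. Let $U\ge m_0$ be deterministic with $\|U\|_{\rm Lip}\le C$. On the event of Lemma 4.4 with $\omega=U^{-2}$, both functions $\pm(f-u^*)/U^2-\varepsilon'$ are $CB$-negligible. For large $C_*$, Theorem 3.1 therefore gives

$$
\big\|S\big(U-\tau\phi_t(\cdot,U)\big)-S\big(U-\tau\phi_t^*(\cdot,U)\big)\big\|_\infty\le2\varepsilon'\tau. \tag{4.7}
$$

With $U=\bar u$ this yields $\|T_{\phi_t+H}\bar u-\bar u\|_\infty\le2\varepsilon'\tau$. By (3.4), $\|\bar u-u_{AA}\|_\infty\le4\varepsilon'/\gamma$. For small $\varepsilon'$, this and (b) prove (c). Lemma 4.4 was used three times, so the failure probability is at most $n^{-10}$. $\square$

Part (c) shows that uniqueness does not come from flattening the image. Comparing the noise-free energies of $\bar u$ and $u^*$ gives $\|\bar u-u^*\|_2^2\le C\alpha_2J(u^*)$. If $J(u^*)=O(n)$, the mean square error of $\bar u$ is thus $O(\alpha_2/n)$.

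The theorem also goes beyond the convex range. If $u^*$ is constant and $\varepsilon<m/3$, then $\hat u>2f$ on every cell whose four corner values $\eta_i$ are below $1/3$. With high probability, these cells form a fixed positive fraction of the image.

**Remark 4.1.** Fix $f$ in the event constructed above, and run the forward-difference algorithm of [11] on a finer grid of mesh $h$. Then all its fixed points $u_h$ converge to $\hat u$ in $L^2$ as $h\to0$.

Indeed, the $u_h$ are bounded in $BV$. Along a subsequence, $u_h\to u$ almost everywhere, and $e^{z_h}$ converges weakly to a function $q$ lying between the smallest and largest values of $R(\cdot,u)$. The discrete TV $\Gamma$-converges to $J$ [4], so $u=1\wedge Sq$. The proof of the lower bound in Lemma 4.2 applies to such $q$ and gives $u\ge m_0$. Hence $q=R(\cdot,u)$ and $u=\hat u$.

## 5. Comparison with the AA model and sharpness

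By Theorem 4.1(b), the two models have almost the same global minimizer. We now show that the quadratic coupling in (2.1) removes a large number of local minimizers.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, with $C_*$ sufficiently large, suppose also that $\alpha_2^{4K}\le n^2/(C_*\log n)$. Then, with probability at least $1-2n^{-10}$, the functional $F$ has at least*

$$
\exp\Big(\frac{n^2}{C_*\alpha_2^{4K}}\Big)
$$

*distinct local minimizers in $\Omega$ with respect to the $L^\infty$ norm.*

*Proof.* Let $\delta=1/(20\alpha_2)$. Call a unit cell *dark* if $\eta_i\le\delta$ at its four corners. This has probability at least $c\alpha_2^{-4K}$, and $f\le\delta$ on a dark cell.

Place $\lfloor n/\ell\rfloor^2$ disjoint lattice squares of side $\ell=2\lceil\sqrt{\alpha_2}\rceil$ in $\mathbb T$. Select $\ell^2/4\ge\alpha_2$ cells in each, so that no two selected cells share a corner. Each square contains a selected dark cell with probability at least $c\alpha_2^{1-4K}$, independently of the others. By Chernoff's inequality, the number $N$ of such squares is at least $cn^2\alpha_2^{-4K}$, with probability at least $1-n^{-10}$. We work on this event and on the event of Theorem 4.1. In each of the $N$ squares, let $D_j$ be the disc of radius $1/2$ inscribed in one dark cell.

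*Construction.* Let $D$ be one of these discs. The isoperimetric inequality gives $P(A\cap D)\ge4|A\cap D|$, and $P(D)=4|D|$. By submodularity, $P(A\cup D)-P(A)\le4|D\setminus A|$. Let $u'$ equal $u\wedge2\delta$ on $D$ and $u$ elsewhere. The coarea formula gives

$$
J(u')-J(u)\le4\int_D(u-2\delta)_+. \tag{5.1}
$$

For $\Sigma\subset\{1,\dots,N\}$, let $u_\Sigma$ minimize $F$ over $\Omega$ subject to $u\le3\delta$ on $D_j$ for $j\in\Sigma$. It exists by compactness and Fatou's lemma. On $D_j$, for $2\delta\le t\le3\delta$, we have

$$
\phi_t\ge\frac2{9\delta}>4\alpha_2 .
$$

By (5.1), minimality forces $u_\Sigma\le2\delta$ on the discs indexed by $\Sigma$. Every $v\in\Omega$ with $\|v-u_\Sigma\|_\infty\le\delta$ is therefore a competitor. So $u_\Sigma$ is a local minimizer of $F$.

*Counting.* Lower $u_{AA}$ to $2\delta$ on the discs indexed by $\Sigma$. This decreases the fidelity, so (5.1) gives

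$$
F(u_\Sigma)\le F(u_{AA})+\pi\alpha_2|\Sigma| .
$$

Suppose that $u_\Sigma\le3\delta$ on exactly $k$ of the $N$ discs. For $s\ge m_0/2$, the set $A_s=\{u_\Sigma<s\}$ contains these discs. In each corresponding square $Q$, the relative isoperimetric inequality gives either $|A_s\cap Q|\ge\ell^2/2\ge\alpha_2$ or $P(A_s;Q)\ge c$. Lemma 4.3 then gives

$$
F(u_\Sigma)\ge F(u_{AA})+c\alpha_2k .
$$

Hence $k\le C_2|\Sigma|$ for an integer $C_2$ depending only on $m$.

Consider all sets $\Sigma$ of size $j=\lfloor N/(2C_2)\rfloor$. A given function can equal $u_\Sigma$ for at most $\binom{C_2j}j$ of them. The number of distinct local minimizers is therefore at least

$$
\binom Nj\Big/\binom{C_2j}j\ge2^j .
$$

This proves the theorem for large $C_*$. $\square$

Finally, the restriction on the contrast cannot be relaxed. An image with $\max u^*\le\rho\min u^*$ is $(\rho,r)$-admissible for every $r$.

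**Theorem 5.2.** *Fix $K\ge1$ and $\rho>2$. There is $c>0$ such that the following holds for every sufficiently large $C_*$. Under (2.3) there is an image with values in $[1/4,1]$ and $\max u^*\le\rho\min u^*$ with this property. With probability at least $1-n^{-10}$, the iterates started from the constants $1/2$ and $1$ differ by at least $c$ on a fixed disc of radius $\alpha_2$, for all $k$.*

*Proof.* The function $h(t)=(t-1/4)/t^2$ decreases strictly from $1$ to $3/4$ on $[1/2,1]$. Choose

$$
t_2=\min(\rho/4,\,3/4),\qquad t_1\in(1/2,t_2),\qquad h_0\in(h(t_1),1),\qquad r=2\alpha_2/h_0 .
$$

Let $u_i^*=1/4$ for $|i|\le r+3$, and $u_i^*=t_2$ otherwise. Then $u^*=1/4$ for $|x|\le r+1$, and $u^*=t_2$ for $|x|\ge r_1:=r+5$.

We construct two barriers $U$ with values in $[1/2,1]$ and $\operatorname{Lip}U\le1$. Lemma 4.1 and the estimate (4.7) do not use the envelope $w$. So for any fixed $\varepsilon'>0$ and large $C_*$, with the stated probability, both barriers satisfy

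$$
\big\|S\big(R(\cdot,U)\big)-S\big(U-\tau\phi_t^*(\cdot,U)\big)\big\|_\infty\le3\varepsilon'\tau. \tag{5.2}
$$

If a Lipschitz field $p$ satisfies $|p|\le1$ and $p\cdot\nabla U=|\nabla U|$, then $-\operatorname{div}p\in\partial J(U)$. Equivalently,

$$
S(U-\tau\alpha_2\operatorname{div}p)=U. \tag{5.3}
$$

*Upper barrier.* Let $U=1/2$ for $|x|\le r$ and $U=1$ for $|x|\ge r+1$, with $U$ linear in $|x|$ in between. Take $p=p_r$. In the three regions of (4.5), $\phi_t^*(\cdot,U)$ is at least $1$, $3/4$ and $1/4$. In the same regions, $\alpha_2\operatorname{div}p$ is at most $h_0$, $1/2$ and $0$. Hence $\phi_t^*(\cdot,U)\ge\alpha_2\operatorname{div}p+c$.

For small $\varepsilon'$, (5.2), (5.3) and (S1) give $S(R(\cdot,U))\le U$. The iterates started from $1/2$ therefore stay below $U$.

*Lower barrier.* Let $U=t_1$ and $r_2=n/2$. Define

$$
p=\frac x{r_1}\quad(|x|\le r_1),\qquad p=\frac{r_1x}{|x|^2}\,\frac{r_2^2-|x|^2}{r_2^2-r_1^2}\quad(r_1\le|x|\le r_2),
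$$

and $p=0$ elsewhere. For $|x|<r_1$ and large $C_*$,

$$
\alpha_2\operatorname{div}p=2\alpha_2/r_1\ge h(t_1)+c\ge\phi_t^*(\cdot,t_1)+c .
$$

For $|x|>r_1$ we have $\alpha_2\operatorname{div}p\ge-CC_*^{-2}$, while $\phi_t^*(\cdot,t_1)=(t_1-t_2)/t_1^2$ is a negative constant. So $\alpha_2\operatorname{div}p\ge\phi_t^*(\cdot,t_1)+c$ everywhere.

By (5.2), (5.3) and (S1), $S(R(\cdot,t_1))\ge t_1$. The iterates started from $1$ therefore stay above $t_1$. On the disc $|x|\le r$ the two sequences differ by at least $t_1-1/2$. $\square$

## 6. Conclusion

We have studied the Liu–Lu model with the continuous TV, interpolated Gamma samples and parameters satisfying (2.3). In this setting the constraint $u\le2f$ can be replaced by a contrast condition on a true image bounded away from zero, and the constant 2 in that condition is sharp. With high probability the algorithm then finds the global minimizer from every initial guess. For $\alpha_2$ up to a small power of $n$, the AA model has exponentially many local minimizers for the same data. Theorems 3.1 and 3.2 do not use the Gamma likelihood and can be applied to other smooth fidelities. It remains open whether uniqueness holds for the forward-difference TV with one unknown per sample, and how far the exponent in (2.3) can be lowered.
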